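# The Power of $k$ Choices for Arbitrary Markov Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A global agent repeatedly picks one of $n$ Markovian local agents and acts on it. For each decision it may inspect, and choose among, only $k$ random agents. For identical queues this is the classical power of two choices. We determine the cost of this restriction for arbitrary finite-state agents, assuming only that blind decisions make each agent's chain irreducible. Every fully informed policy can be emulated with $k$ choices at a loss of $O(\log k/k)$ in long-run average reward, uniformly in $n\ge k$. One two-state instance shows that this is tight for all $k$ and $n$.

In the absence of a modulating global state, we also solve the $k$-choice problem itself. For every $k$, its large-population value equals that of a convex program, and a stabilized index policy attains it. Generically, the gap to full information is exponentially small, $\Theta(1/k)$ or $\Theta(\log k/k)$, and one linear program decides which. A memoryless policy attains the $O(\log k/k)$ gap as $n\to\infty$. No result assumes monotone dynamics or a global attractor.

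## 1 Introduction

Many large systems are run by one decision-maker that addresses its agents individually. A dispatcher sends a job to a server, an aggregator switches an appliance, and an operator assigns a charging slot to a vehicle. Polling every agent before every decision is expensive, so it is natural to poll a few.

Anand and Qu (2024) proposed subsampling as a general principle for reinforcement learning with one global agent and many local agents. Their `SUBSAMPLE-Q` algorithm comes with a discounted optimality gap of $\tilde O(1/\sqrt k)$, and they present it as a generalization of the power of two choices. Their theorem, however, concerns *broadcast* control: the sample informs a signal that reaches everyone. In the power of two choices, the sample is also the set from which one agent is *selected*. Their queueing experiment is of this second kind, and it fits their model only if each queue has its own type.

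The classical theory of selection relies on the structure of queues. A shorter queue is better, so the rule is known in advance and monotone couplings are available. General agents have no such order. The best fully informed policy may be complicated, and the mean-field dynamics of a priority rule need not converge. This leads to our question: *how much is lost by choosing among $k$ random agents in an arbitrary Markov system, and what is the best way to choose?*

**Contributions.**

- **A universal and tight gap.** Theorem 3.1 converts any fully informed policy into a $k$-choice policy that loses $O(\log k/k)$. The comparison is with the true $n$-agent optimum and has no mean-field error term. It therefore remains informative below the $1/\sqrt n$ scale of population fluctuations.
- **The optimal way to choose.** Theorem 3.2 identifies the optimum for each fixed $k$, including $k=2$, when there is no global state. The policy is learned from a number of samples that does not depend on $n$.
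- **Three regimes.** Theorem 3.3 determines when the exponential benefit of extra choices, familiar from identical queues, persists. It already fails for servers of two speeds.
- **No memory.** Theorem 3.4 attains the optimal worst-case order, for large $n$, from the current sample alone.

## 2 Preliminaries

**Notation.** Measures are row vectors, $e_s$ is the unit mass at $s$, and $\|\cdot\|$ is the $\ell_1$ norm. For a measure $y$ on $\mathcal S\times\mathcal A$, the symbols $y(s)$ and $y(B)$ refer to its state marginal. For a measure $v$ on $\mathcal S$, put $\bar v(s,a)=v(s)/|\mathcal A|$. Logarithms are natural. Constants $c,C>0$ depend only on the model data below, never on $n$ or $k$. Constants $C_k$ may also depend on $k$.

### 2.1 Problem Formulation

**Problem Statement.** There are $n$ local agents with states $s_i(t)\in\mathcal S$ and empirical distribution $x(t)$. The set $\mathcal S$ is partitioned into *types* $\mathcal S_z$, which all transitions preserve. A fixed fraction $\alpha_z>0$ of the agents has type $z$. The initial state is known. Time is continuous, and three kinds of events occur.

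1. **Global moves.** At each positive integer time, the global agent takes an action $a_0$ and earns $r_0(g,a_0)$. Its state $g$ then moves according to $P_0(\cdot\mid g,a_0)$.
2. **Spontaneous moves.** The local agents jump independently with generator $Q_{g(t)}$. Reward accrues at rate $\frac1n\sum_i r_l(g,s_i)$.
3. **Decisions.** *Epochs* arrive as a Poisson process of rate $n$. At each epoch the global agent picks a local agent, in state $s$ say, and an action $a\in\mathcal A$. That agent moves according to $K_{g,a}(s,\cdot)$, and the reward is $r_d(g,s,a)/n$.

The value $J(\pi)$ of a policy is the lower limit, as $T\to\infty$, of its expected reward on $[0,T]$ divided by $T$.

A *fully informed* policy sees everything and may pick any agent. A *$k$-choice* policy sees the global state. At each epoch it receives $k$ independent uniform labels together with those agents' states. It must pick one of these agents, and it sees the state to which that agent moves. Both kinds of policy may randomize and use memory. Their optimal values are $\rho_n^*$ and $\rho_{n,k}$.

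A decision is *blind* if it applies a uniform action to a uniform agent. Under blind decisions each agent has generator
$$G_g=Q_g+D_g,\qquad D_g=\frac1{|\mathcal A|}\sum_a(K_{g,a}-I).$$

**Assumption 2.1.** All state and action spaces are finite, and $r_0,r_l,r_d\in[0,1]$.

**Assumption 2.2.** Every $G_g$ is irreducible on every type.

**Remark 2.3.** Assumption 2.2 holds for queues with finite buffers, and it cannot simply be dropped. Suppose that half of the agents break permanently when picked, while the rest are unaffected. A fully informed policy breaks nobody. Every $k$-choice policy eventually breaks that whole half.

### 2.2 Related Work

*Subsampling in multi-agent RL.* The approach of Anand and Qu (2024) has been extended to local actions (Anand, Karmarkar and Qu, 2024), graphon interactions (Anand et al., 2026) and approximate equilibria (Anand and Karmarkar, 2026). These works use the sample to estimate a population statistic and obtain rates of order $1/\sqrt k$.

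*Power of $d$ choices.* For queues, the effect is due to Mitzenmacher (1996) and Vvedenskaya et al. (1996). The closest predecessor of Theorem 3.1 is Mukherjee et al. (2018). For identical exponential servers, they show that joining the shortest of $d$ queues matches joining the shortest of all $n$. This holds at fluid scale when $d\to\infty$ and at diffusion scale when $d\gg\sqrt n\log n$. Their coupling uses the ordering of queue lengths.

For unequal servers, Hurtado-Lange and Maguluri (2020) characterize throughput optimality. Abdul Jaleel et al. (2021) optimize querying jointly with assignment rules that see speed and idleness, and treat rules that also see queue lengths heuristically. For uniform querying and finite buffers, Theorem 3.2 optimizes over all assignment rules. Policies that may dispatch to a remembered server outside the sample (Anselmi and Dufour, 2018) belong to a different model.

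*Mean-field control and restless bandits.* Fluid limits of controlled populations are studied by Gast et al. (2010). In the long run, index policies can fail when the fluid dynamics lack a global attractor (Weber and Weiss, 1990). We borrow three ideas developed for that difficulty: following a simulated system (Hong et al., 2023), fixed priorities among labels (Hong et al., 2024), and splitting the population into an aligned part and a remainder (Yan, 2024). Those works observe all agents and target a fluid optimum. Theorem 3.1 must instead track an arbitrary random trajectory, including its fluctuations, from samples.

*Reduced-form auctions.* The feasibility condition (1) below is due to Border (1991). Alaei et al. (2012) exploit its polymatroid structure. In auctions the distribution of types is given, whereas here the policy shapes it. We use the fact that the condition is jointly convex in the distribution and the allocation.

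### 2.3 Technical Background

Call the model *unmodulated* if it has one global state and $r_0=0$. We then omit $g$. Let $\mu$ be a distribution of agent states, and let $y$ be a distribution of the chosen state and action. Define
$$R(\mu,y)=\sum_s\mu(s)r_l(s)+\sum_{s,a}y(s,a)r_d(s,a),$$
$$\mathrm{Bal}(\mu,y)=\mu Q+\sum_{s,a}y(s,a)\big(K_a(s,\cdot)-e_s\big).$$

**The fluid program** $(\mathrm P_\infty)$ maximizes $R(\mu,y)$ over probability vectors with $\mu(\mathcal S_z)=\alpha_z$ and $\mathrm{Bal}(\mu,y)=0$. Its value is $\rho_\infty$.

**The choice program** $(\mathrm P_k)$, with value $\rho_k$, adds the constraints
$$y(B)\ \ge\ \mu(B)^k\qquad\text{for all }B\subseteq\mathcal S. \tag{1}$$
They say that if the whole sample lies in $B$, then so does the chosen agent. This program is convex and has $|\mathcal S|(|\mathcal A|+1)$ variables.

Let $\omega$ be the stationary distribution of $G$ with type masses $\alpha_z$, and let $\omega_{\min}>0$ be its least entry. The pair $(\omega,\bar\omega)$ is feasible for every $k$.

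## 3 Method and Theoretical Results

### 3.1 Proposed Method

Our policies divide the mass of the population into a part that follows a target and a small *reserve* that receives blind decisions. The reserve keeps every state occupied.

**Schedule.** Time is cut into episodes of length $n$, and $t$ is measured from the start of the current episode. Let $t_0=\lceil\log n\rceil$, let $\kappa>0$ be a sufficiently small constant, and let $\theta_*$ be the final reserve size. Set
$$\theta(t)=\min\big\{1,\max\{\theta_*,e^{-\kappa(t-t_0)}\}\big\},\qquad \varphi(t)=1-\theta(t).$$

**Filter.** An estimate $\hat x$ starts each episode at $0$ and decays as $d\hat x=-\hat x\,dt$ between epochs. Suppose that at an epoch the first sampled agent is in state $\sigma$ and the chosen agent moves from $s$ to $s'$. Then
$$\hat x\leftarrow\hat x+\tfrac1n\big(e_\sigma+e_\sigma Q_g+e_{s'}-e_s\big). \tag{2}$$

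**Algorithm 1** (`EMULATE`). The input is a fully informed policy $\pi$. Set $\theta_*=\kappa^{-2}\log k/k$. Run a virtual $n$-agent system under $\pi$ from the real initial state, and never restart it. It shares its global state and its epochs with the real system. Let $Y(t)$ be its empirical distribution.

1. Take the global actions that $\pi$ takes in the virtual system.
2. Before $t_0$, decide blindly. At a later epoch, suppose $\pi$ applies $a$ to a virtual agent in state $s$. With probability $\varphi$, *request* $(s,a)$. Otherwise request a state drawn from $\zeta$ and a uniform action, where $\zeta$ is a probability vector closest to $(\hat x-\varphi Y)/\theta$.
3. Apply the requested action to a sampled agent in the requested state. If there is none, record a *miss* and decide blindly.
4. If a request of the first kind was served, call the epoch *shared* and give the virtual agent the observed outcome. At every other epoch, simulate the virtual outcome.
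5. If $k<n^{1/3}$, use filter (2) and simulate the spontaneous virtual moves independently. If $k\ge n^{1/3}$, reconstruct the real trajectory with delay $\delta=20\log n/k$. Use it as $\hat x$, and copy its spontaneous moves into the virtual system as specified in Appendices B.1 and B.3.

The next two algorithms are for the unmodulated model.

**Algorithm 2** (`SCORE`: Learning). The input consists of estimates of $Q$ and the $K_a$, with every row accurate to $\epsilon\le1$ in $\ell_1$.

1. Solve $(\mathrm P_k)$ for the estimated model, relaxing the balance constraint to $\|\mathrm{Bal}\|\le2\epsilon$. Call the solution $(\mu,y)$.
2. Find a law $\nu$ on triples $(s,u,a)$ such that $s\sim\mu$, the *score* $u$ is uniform on $[0,1]$, and $y$ is the $(s,a)$-marginal of $ku^{k-1}d\nu$. Lemma C.1 constructs it.

**Algorithm 3** (`SCORE`: Execution). Set $\theta_*=\kappa^{-1}k(\epsilon+\sqrt{\log n/n})$, and run filter (2) with the estimated $Q$. At each epoch, treat the $k$ entries of the sample independently.

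1. *Mark* an entry in state $s$ with probability $\varphi\mu(s)/\max\{\hat x_s,\varphi\mu(s)\}$, where $0/0=0$.
2. For a marked entry draw $(u,a)\sim\nu(\cdot\mid s)$. For an unmarked entry draw $u$ and $a$ independently and uniformly.
3. Pick the entry with the highest score and apply its action.

### 3.2 Theoretical Guarantee

**Theorem 3.1 (Universal gap).** *For all $2\le k\le n$ and every fully informed policy $\pi$, Algorithm 1 gives a $k$-choice policy $\pi'$ with $J(\pi')\ge J(\pi)-C\log k/k$. Moreover, $Y$ has exactly the law of the empirical distribution under $\pi$, and with probability at least $1-C/n$,*
$$\sup_{C\log n\le t\le n}\|x(t)-Y(t)\|\le C\,\frac{\log k}{k}.$$
*In particular,*
$$0\le\rho_n^*-\rho_{n,k}\le C\,\frac{\log k}{k}.$$
*There is a two-state instance with $\rho_n^*-\rho_{n,k}\ge\frac{\log k}{2k}$ for all $2\le k\le n$.*

The remaining theorems concern the unmodulated model, with $k\ge2$.

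**Theorem 3.2 (The optimal $k$-choice policy).**

*(a) For every $n$, we have $\rho_{n,k}\le\rho_k$ and $\rho_n^*\le\rho_\infty$.*

*(b) The policy of Algorithms 2 and 3 satisfies*
$$J\ \ge\ \rho_k-Ck\Big(\epsilon+\sqrt{\log n/n}\Big).$$
*Hence $\lim_{n\to\infty}\rho_{n,k}=\rho_k$.*

*(c) There is an index $I:\mathcal S\to\mathbb R$, given by a dual solution of $(\mathrm P_k)$, with the following property. When $\epsilon=0$, the policy picks a sampled agent of largest index at all but an expected fraction $Ck^2\sqrt{\log n/n}$ of the epochs.*

**Theorem 3.3 (Three regimes).** *We have $\lim_n(\rho_n^*-\rho_{n,k})=\rho_\infty-\rho_k$. Suppose $(\mathrm P_\infty)$ has a unique optimum $(\mu^\circ,y^\circ)$, as it does for almost every choice of rewards. Let $\mathsf O=\{s:\mu^\circ(s)>0\}$ be its occupied states and $\mathsf T=\{s:y^\circ(s)>0\}$ its targeted states. As $k\to\infty$,*
$$\rho_\infty-\rho_k=\begin{cases}O(e^{-ck})&\text{if }\mathsf T\subseteq\mathsf O,\\ \Theta(1/k)&\text{if }\mathsf T\not\subseteq\mathsf O\text{ and }\mathsf T\cap\mathsf O\ne\emptyset,\\ \Theta(\log k/k)&\text{if }\mathsf T\cap\mathsf O=\emptyset.\end{cases}$$

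**Theorem 3.4 (Memoryless policies).** *There is a policy whose decision is a fixed randomized function of the labels and states in the current sample, and for which*
$$J\ \ge\ \rho_\infty-C\,\frac{\log k}{k}-\frac{C_k}{\sqrt n}.$$

**Discussion 3.5.** If $k\gg\sqrt n\log n$, Theorem 3.1 gives $\|x-Y\|=o(n^{-1/2})$ after the initial phase. So the growth condition that Mukherjee et al. (2018) found for shortest-queue routing suffices to reproduce the diffusion-scale behavior of every policy in our model. Our emulator uses memory, whereas their rule does not.

**Discussion 3.6.** With $m$ generative samples of each row of the $K_a$ and of the uniformized $Q$, we have $\epsilon=O(1/\sqrt m)$ at any fixed confidence level. The constraints (1) can be separated by one sort (Appendix C). The ellipsoid method therefore solves $(\mathrm P_k)$ to any prescribed accuracy in polynomial time (Grötschel et al., 1988). Apart from $\mu$, $\nu$ and the estimated model, Algorithm 3 stores only a clock and $|\mathcal S|$ numbers.

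## 4 Proof Outline

**Step 1: A reserve keeps every state available.** Let $Z=x-\varphi Y$, a vector of total mass $\theta$. The requests are designed so that $Z$ approximately solves the linear equation $\dot Z=ZG_g$, whatever the virtual policy does. Irreducibility then puts mass $\Omega(\theta)$ on every state (Lemma A.2). A request is thus missed with probability $e^{-\Omega(k\theta)}$. At $\theta\asymp\log k/k$, misses are rare enough for the reserve to absorb them.

**Step 2: Cancelling the noise.** Independent real and virtual moves would perturb $Z$ by about $n^{-1/2}$, which overwhelms the reserve when $k$ is large. But in that case every agent is sampled within time $\delta$, so the virtual system can reuse the real moves with delay $\delta$. This preserves its law exactly (Lemma B.1). It also reduces the noise in $Z$ to order $\sqrt{\theta\log n/n}+\delta$, which is small enough for every $k\le n$.

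**Step 3: Scores make choice linear.** If scores are uniform across the population, an agent with score $u$ is chosen at rate $ku^{k-1}$, regardless of the other agents' states. Every solution of (1) has such a representation. Giving independent uniform scores to the reserve preserves uniformity, so the reserve argument also works for fixed $k$. The matching upper bound is Jensen's inequality applied to (1).

**Step 4: Removing memory.** We give the agents permanent tags and offer each decision in order of tag. The rate at which an agent is chosen then depends, up to $O(k^2/n)$, only on its own state and the states of agents with smaller tags. This removes the feedback that can destabilize a priority rule.

## 5 Examples

**Example 5.1 (Tightness).** Take the unmodulated model with $\mathcal S=\{0,1\}$, $Q=0$ and $r_l(s)=1-s$. The action *use* leaves the state unchanged and has $r_d=s$. The action *flip* changes the state and has $r_d=0$.

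A fully informed policy keeps one agent in state $1$ and always uses it, so $\rho_n^*\ge2-1/n\ge2-1/k$. By Theorem 3.2(a) and (1) with $B=\{0\}$,
$$\rho_{n,k}\le\max_{p\in[0,1]}(p+1-p^k)=1+(1-1/k)e^{-w},\qquad w=\frac{\log k}{k-1}\le1.$$
The gap is at least $(1-1/k)(1-e^{-w})\ge(1-1/k)w/2=\log k/(2k)$. This proves the last claim of Theorem 3.1.

**Example 5.2 (Queueing).** Consider exponential servers with finite buffers and speeds $v_1>v_2$. Each epoch brings a job. A job costs $1$ per unit time in the system, and a job sent to a full buffer is lost at cost $L>1/v_2$. Rescale the rewards into $[0,1]$. Assume $\alpha_1v_1<1<\alpha_1v_1+\alpha_2v_2$.

If type $z$ accepts jobs at rate $\lambda_z\le\alpha_zv_z$, the fluid cost is at least
$$\lambda_1/v_1+\lambda_2/v_2+L(1-\lambda_1-\lambda_2),$$
with equality exactly when no job waits. So the unique fluid optimum keeps every fast server busy and sends the remaining jobs to idle slow servers. Idle fast servers are targeted but not occupied, while idle slow servers are both. The gap is therefore $\Theta(1/k)$.

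With a single speed $v>1$ and $L>1/v$, only the idle state is targeted, and it is occupied. The gap is then exponentially small.

## 6 Conclusion, Limitations, and Future Work

**Conclusion.** The power of $k$ choices does not depend on the ordered structure of queues. For finite-state agents that are irreducible under blind decisions, the worst-case cost of choosing from a sample is $\Theta(\log k/k)$. In the unmodulated model, a convex program gives the best way to choose.

**Limitations and Future Work.** Our policies sample at every epoch, and there are about $n$ epochs per unit time. The rates therefore do not improve the broadcast bound of Anand and Qu (2024), which concerns a different information budget. Our constants depend on a minorization constant that can be exponentially small in $|\mathcal S|$, and $C_k$ may grow quickly with $k$. Algorithm 1 needs the model and the policy to be emulated. We leave open the exact fixed-$k$ optimum with a controlled global state, and the extension to infinite state spaces.

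---

**Outline of the Appendices.** Appendix A collects three tools. Appendices B, C, D and E prove Theorems 3.1, 3.2, 3.3 and 3.4 respectively.

## A Mathematical Background and the Reserve Lemma

We work within one episode. "With high probability" (w.h.p.) means with probability at least $1-C/n$. Write
$$\mathrm{osc}_t(U)=\sup_{t',t''\in[t-1,t]}\|U(t')-U(t'')\|.$$

We use Bernstein's inequality for martingales (van de Geer, 1995, Lemma 2.1). If a locally square-integrable martingale $M$ starts at $0$ and has jumps bounded by $b$, then
$$\Pr\big[\exists t:\ M(t)\ge\lambda,\ \langle M\rangle_t\le v\big]\le\exp\Big(-\frac{\lambda^2}{2(b\lambda+v)}\Big).$$
This inequality, the Poisson tail bound and a union bound give the following.

**Lemma A.1.** *Let $M$ be an $\mathbb R^{\mathcal S}$-valued martingale with jumps $O(1/n)$, and fix numbers $v_j$. W.h.p. the following holds for all integers $j\le n$ and all $t\in[j,j+2]$ in the episode. If each coordinate has predictable variation at most $v_j$ on $[j,t]$, then*
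$$\|M(t)-M(j)\|\le C\big(\sqrt{v_j\log n}+\log n/n\big).$$
*Also, for fixed $\delta\ge\log n/n$, w.h.p. every window of length $\delta$ contains at most $Cn\delta$ epochs and spontaneous moves.*

Let $\Phi(u,t)$ be the transition matrix of $G_{g(\cdot)}$ from time $u$ to time $t$. Then $\Phi(t-1,t)=e^{wG_g}e^{(1-w)G_{g'}}$ for some $g,g'$ and $w\in[0,1]$. By Assumption 2.2 and compactness, there is $\eta>0$ such that
$$\alpha_z\,\Phi(t-1,t)(s,s')\ge3\eta\qquad\text{for all }s,s'\in\mathcal S_z$$
and all global paths. Fix $q$ such that $\|vG_g\|\le q\|v\|$ for all $v$ and $g$.

**Lemma A.2 (Reserve).** *Let $Z$ be right-continuous with left limits, with $Z(t)(\mathcal S_z)=\alpha_z\theta(t)$ and with $Z(t)\ge0$ for $t\le t_0$. Put*
$$U(t)=Z(t)-Z(0)-\int_0^tZG_g\,du.$$
*Call $t$ stocked if $\min_sZ_s(t)\ge\eta\theta(t)$. Let $\tau$ be the infimum of the unstocked times in $[t_0,n]$, or $n$ if there are none. If*
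$$\mathrm{osc}_t(U)\le\frac{\eta}{1+q}\,\theta(t)\qquad\text{for all }t\in[t_0,\tau],$$
*then every time in $[t_0,n]$ is stocked.*

*Proof.* Let $t\in[t_0,\tau]$ and $W(u)=U(u)-U(t-1)$. Variation of constants gives
$$Z(t)=Z(t-1)\Phi(t-1,t)+W(t)+\int_{t-1}^tW(u)G_{g(u)}\Phi(u,t)\,du.$$
Since $Z(t-1)\ge0$, each entry of the first term is at least $3\eta\theta(t-1)\ge3\eta\theta(t)$. The other two terms have total norm at most $\eta\theta(t)$. Thus $\min_sZ_s(t)\ge2\eta\theta(t)$, including at $t=\tau$. Right-continuity forces $\tau=n$. ∎

**Lemma A.3 (Filter).** *Run (2) under any policy, using generators whose rows are accurate to $\epsilon\le1$. W.h.p., $\|\hat x-x\|\le C(\epsilon+\sqrt{\log n/n})$ on $[t_0,n]$.*

*Proof.* Decision moves cancel in $E=\hat x-x$. With $\hat Q_g$ the estimated generator, the drift of $E$ is $-\hat x+x+x\hat Q_g-xQ_g=-E+O(\epsilon)$. Hence
$$E(t)=e^{-t}E(0)+O(\epsilon)+\int_0^te^{-(t-u)}dM(u),$$
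where $M$ has jumps $O(1/n)$ and predictable variation $O(1/n)$ per unit time. Apply Lemma A.1, integrate by parts on each unit interval, and sum the geometric series. Finally, $e^{-t_0}\|E(0)\|\le1/n$. ∎

## B Proof of the Universal Gap

Take $\kappa\le\min\{1/8,\sqrt\eta\}$. Constants do not depend on $\kappa$ until we fix it in Appendix B.2. If $\theta_*\ge1$, the upper bounds in Theorem 3.1 are trivial. So assume $\theta_*<1$. Then $k$ and $n$ exceed $100$, and
$$\max\{1/k,\ \log n/n\}\le\log k/k=\kappa^2\theta_*. \tag{3}$$

### B.1 Delayed copying

Suppose $k\ge n^{1/3}$, so that $\delta\le60\kappa^2\theta_*\le1$. For now, let each sampled agent *report* its path since it was last sampled, or since the start if this is its first sampling. Appendix B.3 removes the reports.

Call $t$ *covered* if every agent was sampled during $(t-\delta,t)$. Each agent is sampled at rate $n(1-(1-1/n)^k)\ge k/2$. It therefore avoids a given interval of length $\delta/2$ with probability at most $n^{-5}$. A union bound over the agents and a grid of such intervals shows that w.h.p. all of $[1,n]$ is covered.

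At a covered time, the global agent knows the real trajectory up to $t-\delta$, and it sets $\hat x(t)=x(t-\delta)$. At other times $\hat x$ is arbitrary. Times before $\delta$ in the first episode count as uncovered. For $s\ne s'$, define
$$\lambda_{ss'}(t)=n\,x_s((t-\delta)-)\,Q_{g(t-\delta)}(s,s'),\qquad \lambda^\circ_{ss'}(t)=n\,Y_s(t-)\,Q_{g(t)}(s,s').$$
Let $m_{ss'}=\min\{\lambda_{ss'},\lambda^\circ_{ss'}\}$ at covered times, and let $m_{ss'}=0$ otherwise.

A real spontaneous move $s\to s'$ at time $t-\delta$ is copied at time $t$ with probability $m_{ss'}/\lambda_{ss'}$. Additional virtual moves $s\to s'$ are simulated at rate $\lambda^\circ_{ss'}-m_{ss'}$. Each virtual move is applied to a uniform virtual agent in state $s$.

**Lemma B.1.** *For every $k$, the virtual system has the law of the $n$-agent system under $\pi$.*

*Proof.* For $k<n^{1/3}$ this is immediate, since whether an epoch is shared is settled before its outcome is drawn.

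For $k\ge n^{1/3}$, drive the real spontaneous moves by independent marked Poisson clocks. Attach to each epoch a uniform variable that determines the virtual outcome. Let the same variable determine the real outcome at a shared epoch, and use an independent variable at other epochs. This realizes the algorithm. In this construction the virtual outcome does not depend on whether the epoch is shared.

Let $\mathcal H_t$ be generated by the clocks up to time $t-\delta$ and by all other randomness up to time $t$. The real trajectory up to $t-\delta$ is $\mathcal H_t$-measurable. Coverage depends only on epochs and labels. Hence the virtual system, including the global state, is $\mathcal H$-adapted.

In this filtration the delayed real moves have intensities $\lambda_{ss'}$. The virtual moves therefore have intensities $m_{ss'}+(\lambda^\circ_{ss'}-m_{ss'})=\lambda^\circ_{ss'}$, as required. Epochs, their outcomes and global moves use fresh randomness and have the prescribed laws. ∎

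### B.2 The reserve stays stocked

In both ranges of $k$, w.h.p.
$$\|\hat x-x\|\le C\kappa^2\theta_*\quad\text{on }[t_0,n]. \tag{4}$$
For small $k$ this follows from Lemma A.3 and $\sqrt{\log n/n}\le C/k$. For large $k$ it follows from coverage and the window bound in Lemma A.1.

Apply the notation of Lemma A.2 to $Z=x-\varphi Y$. Before $\tau$ we have $Z\ge0$, and so
$$\|x-Y\|=\|Z-\theta Y\|\le2\theta. \tag{5}$$

Write $x=x(0)+A+B$, where $A$ sums the spontaneous increments and $B$ sums the decision increments. Write $Y=Y(0)+A^\circ+B^\circ$ in the same way. Then $U=U_1+U_2+U_3$, where
$$U_1=-\int\varphi'Y\,du,$$
$$U_2=B-\int\varphi\,dB^\circ-\int ZD_g\,du,$$
$$U_3=A-\int\varphi\,dA^\circ-\int ZQ_g\,du.$$
We show that w.h.p. $\mathrm{osc}_t(U_i)\le C\kappa\theta(t)$ for all $t\in[t_0,\tau]$. We use Lemma A.1 with $j=\lfloor t\rfloor-1$, noting that $\theta(j)\le e^2\theta(t)$.

**The schedule.** Since $0\le\varphi'\le\kappa\theta$, the bound holds for $U_1$.

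**Decisions.** Work in the filtration generated by all randomness up to the present. Before $t_0$, the drift of $U_2$ is zero. On $[t_0,\tau)$ every state has real mass at least $\eta\theta_*$, so a miss has probability at most $e^{-k\eta\theta_*}\le1/k$.

Let $v$ be the drift of $B^\circ$. The drift of $B$ is $\varphi v+\theta\zeta D_g+O(1/k)$. Since $Z/\theta$ is a probability vector, the choice of $\zeta$ gives $\|\theta\zeta-Z\|\le2\|\hat x-x\|$. By (3) and (4), the drift of $U_2$ is $O(\kappa^2\theta_*)$.

A shared epoch changes $U_2$ by at most $2\theta/n$. Other epochs change it by at most $4/n$, and they occur at rate at most $2n\theta$. The predictable variation on $[j,t]$ is thus at most $C\theta(j)/n$. Lemma A.1 and (3) bound the martingale part by
$$C\big(\sqrt{\theta(j)\log n/n}+\log n/n\big)\le C\kappa\theta(t). \tag{6}$$

**Spontaneous moves, $k<n^{1/3}$.** Here $U_3$ is a martingale with predictable variation $O(1/n)$ per unit time. Its oscillation is at most $C\sqrt{\log n/n}\le C/k\le C\kappa^2\theta_*$.

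**Spontaneous moves, $k\ge n^{1/3}$.** Consider the $\mathcal H$-adapted process
$$N(t)=A(t-\delta)-\int_0^t\varphi\,dA^\circ.$$
By the window bound, $A(u)-A(u-\delta)$ and $x(u)-x(u-\delta)$ are $O(\delta)$ throughout $[1,n]$. The $\mathcal H$-drift of $N$ is
$$Z(u)Q_{g(u)}+\big[x(u-\delta)Q_{g(u-\delta)}-x(u)Q_{g(u)}\big].$$
In a unit interval, $g(u-\delta)\ne g(u)$ on a set of measure at most $\delta$. So the norm of the bracket integrates to $O(\delta)$. It remains to bound the martingale part of $N$.

A copied move changes $N$ by at most $2\theta/n$, and such moves have rate $O(n)$. Every other move changes $N$ by at most $2/n$. At covered times, these other moves have total rate
$$\sum_{s\ne s'}|\lambda_{ss'}-\lambda^\circ_{ss'}|\le Cn\big(\|x(u-\delta)-Y(u)\|+\mathbf 1\{g(u-\delta)\ne g(u)\}\big).$$
By (5), the predictable variation on $[j,t]$ is at most $C(\theta(j)+\delta)/n\le C\theta(j)/n$ whenever $t\le\tau$. So (6) applies again. The conclusion of Lemma A.1 is a pathwise implication, so $\tau$ need not be an $\mathcal H$-stopping time.

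Now fix $\kappa$ small enough that the sum of the three bounds meets the hypothesis of Lemma A.2. Then w.h.p. all of $[t_0,n]$ is stocked.

### B.3 Rewards, and removal of the reports

W.h.p., (5) holds throughout the episode. Since $\theta(t)=\theta_*$ for $t\ge C\log n$, this gives the trajectory bound.

The two systems earn identical global rewards, and identical decision rewards at shared epochs. Before $\tau$, the other epochs have rate at most $2n\theta$, and the local reward rates differ by at most $2\theta$. The expected loss in an episode is therefore at most
$$C\int_0^n\theta\,dt+Cn\cdot\frac1n\le C(n\theta_*+\log n).$$
Sum over episodes and use (3) and Lemma B.1. This gives $J(\pi')\ge J(\pi)-C\log k/k$.

Finally, we remove the reports. When an agent is sampled, the global agent knows three things: its present state, its state just after its previous sampling (or initially), and the global path in between. The global agent simulates a Markov bridge with generator $Q_{g(\cdot)}$ between the two states, and uses this bridge as the report.

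Nothing observed in the meantime depended on the hidden segment. A genuine report therefore has exactly this conditional law, given the earlier reports and all observations so far. By induction over epochs, the joint law of the reports, the decisions and the virtual system is unchanged.

The analysis above thus applies to the trajectory $\tilde x$ assembled from the simulated reports. At a covered time $t$, an agent's true and reported states can differ only if one of its two paths jumps spontaneously in $(t-\delta,t]$. The window bound holds for both trajectories, so w.h.p. $\|x-\tilde x\|\le C\delta$ on $[1,n]$. This changes the trajectory bound and the average reward by $O(\log k/k)$. Together with Example 5.1, this proves Theorem 3.1. ∎

## C Proof of the Characterization for Fixed $k$

**Lemma C.1 (Scores).** *If probability vectors $\mu,y$ satisfy (1), then the law $\nu$ required by Algorithm 2 exists.*

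*Proof.* The set function $B\mapsto\mu(B)^k$ is supermodular. By Shapley (1971), the probability vectors dominating it form the convex hull of the vectors
$$y^{\prec}(s)=\mu(\{s'\preceq s\})^k-\mu(\{s'\prec s\})^k,$$
where $\prec$ ranges over the total orders of $\mathcal S$.

For one order, tile $[0,1]$ from left to right by intervals of lengths $\mu(s)$. Draw $u$ uniformly, and let $s$ label its interval. Integrating $ku^{k-1}$ over that interval gives $y^\prec(s)$. Mix these laws to obtain the state marginal of $y$. Finally, draw $a\sim y(\cdot\mid s)$, arbitrarily if $y(s)=0$. ∎

We use one further fact. Among $k$ independent triples from a law $\nu'$ with uniform score marginal, the triple with the highest score has law $ku^{k-1}d\nu'$.

**Proof of Theorem 3.2(a).** Fix a policy. Let $\mu_T=\frac1T\int_0^T\mathbb E x(t)\,dt$. Let $y_T(s,a)$ be the expected number of decisions $(s,a)$ in $[0,T]$, divided by $nT$. The average reward is $R(\mu_T,y_T)$, and
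$$\mathrm{Bal}(\mu_T,y_T)=\frac{\mathbb Ex(T)-x(0)}{T}\to0.$$
Under a $k$-choice policy, the whole sample lies in $B$ with conditional probability $x(t)(B)^k$. Jensen's inequality gives
$$y_T(B)\ge\frac1T\int_0^T\mathbb E\big[x(t)(B)^k\big]dt\ge\mu_T(B)^k.$$
So every limit point is feasible for $(\mathrm P_k)$. For a fully informed policy, every limit point is feasible for $(\mathrm P_\infty)$. ∎

**Proof of Theorem 3.2(b).** We may assume $\theta_*<1$. The true optimum is feasible for the relaxed estimated program. Hence $R(\mu,y)\ge\rho_k$, and in the true model $\|\mathrm{Bal}(\mu,y)\|\le4\epsilon$.

Apply the notation of Lemma A.2 to $Z=x-\varphi\mu$. Before $t_0$ the policy is blind, and $U$ has zero drift.

At a stocked time, compare the marks with *ideal* marks of probability $\varphi\mu(s)/x_s\le1$. Under ideal marks, each entry of the sample yields a triple with law
$$\varphi\nu+Z\otimes\mathrm{Unif}[0,1]\otimes\mathrm{Unif}(\mathcal A).$$
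Its score is uniform, so the chosen state and action have law $\varphi y+\bar Z$.

Put $\tilde x_s=\max\{\hat x_s,\varphi\mu(s)\}$. Since $x_s\ge\varphi\mu(s)$, we have $|x_s-\tilde x_s|\le|x_s-\hat x_s|$. The actual and ideal marks of one entry can therefore be coupled to differ with probability
$$\sum_{s:\,\varphi\mu(s)>0}\frac{\varphi\mu(s)}{\tilde x_s}\,|x_s-\tilde x_s|\le\|x-\hat x\|.$$
So the actual decision law is within $2k\|x-\hat x\|$ of $\varphi y+\bar Z$. The drift of $x$ is then
$$ZG+\varphi\,\mathrm{Bal}(\mu,y)+O(k\|x-\hat x\|).$$

By Lemmas A.1 and A.3, w.h.p. for all $t\in[t_0,\tau]$,
$$\mathrm{osc}_t(U)\le C\Big(\kappa\theta(t)+k\big(\epsilon+\sqrt{\log n/n}\big)\Big)\le C\kappa\theta(t),$$
with $C$ independent of $\kappa$. For small $\kappa$, Lemma A.2 shows that all of $[t_0,n]$ is stocked.

On this event the reward rate on $[t_0,n]$ is at least $\varphi R(\mu,y)-2k\|x-\hat x\|\ge\rho_k-C\theta$. Averaging over episodes gives $J\ge\rho_k-C(\theta_*+\log n/n)$. ∎

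**Proof of Theorem 3.2(c).** The point $(\omega,\bar\omega)$ is balanced and positive, and it satisfies (1) strictly for every nonempty proper $B$. By Slater's condition, the balance constraint has a Lagrange multiplier $h\in\mathbb R^{\mathcal S}$. Define
$$w(s,a)=r_d(s,a)+(K_ah)(s)-h(s),\qquad I(s)=\max_aw(s,a).$$
With the optimal $\mu$ held fixed, the optimal $y$ maximizes $\sum y(s,a)w(s,a)$ subject to (1).

Draw $s_1,\dots,s_k$ independently from $\mu$. Picking a largest index and a maximizing action gives a decision law that satisfies (1). Hence $\sum yw\ge\mathbb E\max_jI(s_j)$. The score rule realizes $y$, and the value of $w$ at its choice never exceeds $\max_jI(s_j)$. So it picks a largest index almost surely.

Algorithm 3 follows this rule whenever all $k$ entries are marked. At a stocked time, some entry is unmarked with probability at most $k(\theta+\|x-\hat x\|)$. Averaging over an episode proves the claim. ∎

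**Separation.** Suppose $B$ violates (1), and let $p\mapsto\beta p-\beta'$ be the tangent to $p^k$ at $\mu(B)$. The set $B'=\{s:y(s)<\beta\mu(s)\}$ maximizes $\beta\mu(\cdot)-y(\cdot)$, so it also violates (1). It therefore suffices to test the prefixes of the states sorted by $y(s)/\mu(s)$.

## D Proof of the Three Regimes

**Upper bounds.** Let $(\mu^\circ,y^\circ)$ be any optimum of $(\mathrm P_\infty)$. For $\theta\in[0,1]$, put
$$(\mu^\theta,y^\theta)=(1-\theta)(\mu^\circ,y^\circ)+\theta(\omega,\bar\omega). \tag{7}$$
This pair is feasible for $(\mathrm P_\infty)$ and loses at most $2\theta$. For nonempty proper $B$,
$$y^\theta(B)\ge\theta\omega_{\min},\qquad\mu^\theta(B)^k\le e^{-k\theta\omega_{\min}}. \tag{8}$$
For large $k$, the choice $\theta=\log k/(k\omega_{\min})$ therefore satisfies (1). So $\rho_\infty-\rho_k\le C\log k/k$ in every instance. Since $\rho_{n,k}\le\rho_n^*\le\rho_\infty$, Theorem 3.2 gives $\rho_n^*\to\rho_\infty$. This proves the first claim of Theorem 3.3.

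Let $b$ be half the least positive entry of $\mu^\circ$ and $y^\circ$, and take $\theta\le1/2$. If $B\not\supseteq\mathsf O$, then $\mu^\theta(B)^k\le e^{-bk}$. By (8), such constraints hold once $\theta\ge e^{-bk}/\omega_{\min}$. It remains to consider proper sets $B\supseteq\mathsf O$.

- If $\mathsf T\subseteq\mathsf O$, then $y^\theta(B)=\mu^\theta(B)$, and (1) holds. So $\theta=e^{-bk}/\omega_{\min}$ is feasible for large $k$.
- If $\mathsf T\cap\mathsf O\ne\emptyset$, then $y^\theta(B)\ge b$. By (8), $\theta=\log(1/b)/(k\omega_{\min})$ is feasible for large $k$.

**Lower bounds.** Let $(\mu,y)$ solve $(\mathrm P_k)$, and put $\Gamma=\rho_\infty-\rho_k$. This point is a convex combination of vertices of $(\mathrm P_\infty)$. By uniqueness, every vertex other than the optimum loses at least a fixed positive amount. Hence
$$\|\mu-\mu^\circ\|+\|y-y^\circ\|\le C\Gamma.$$

Suppose $s\in\mathsf T\setminus\mathsf O$. Constraint (1) for $\mathcal S\setminus\{s\}$ gives $y(s)\le k\mu(s)$. Thus $y^\circ(s)-C\Gamma\le kC\Gamma$, and $\Gamma\ge c/k$.

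Suppose $\mathsf T\cap\mathsf O=\emptyset$ and $C\Gamma\le\log k/(4k)$. Then
$$C\Gamma\ge y(\mathsf O)\ge\mu(\mathsf O)^k\ge(1-C\Gamma)^k\ge e^{-2kC\Gamma}\ge k^{-1/2},$$
which is a contradiction. So $\Gamma\ge c\log k/k$. ∎

## E Proof of the Memoryless Guarantee

### E.1 The policy

For $u\in(0,1)$, let $b=b(u)\in(0,u)$ be the unique solution of
$$(b+1-u)^k-b^k=1-u.$$
It exists because the left side is strictly increasing in $b$, is too small at $b=0$, and is too large at $b=u$. Put
$$H(u)=k(b+1-u)^{k-1},\qquad L(u)=kb^{k-1}.$$
The mean value theorem gives $L<1<H$. We also have $k(1-u)\le H\le k$ and $L\le ku^{k-1}$. Implicit differentiation gives
$$b'=\frac{H-1}{H-L},\qquad b(0+)=0. \tag{9}$$

Let $u_0=1-2\log k/(k-1)$, so that $L(u)\le1/k$ for $u\le u_0$. Set
$$\theta_u=\min\Big\{1,\frac1{\omega_{\min}k(1-u)}\Big\}\ \text{ for }u\le u_0,\qquad\theta_u=1\ \text{ for }u>u_0.$$
Then $\int_0^1\theta_u\,du\le C\log k/k$.

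Let $(\mu_u,y_u)$ be the mixture (7) with $\theta=\theta_u$, and put $\lambda_u(s)=y_u(s)/\mu_u(s)$. If $\theta_u=1$, then $\lambda_u=1$. Otherwise
$$\frac1k\le\theta_u\omega_{\min}\le\lambda_u(s)\le\frac1{\theta_u\omega_{\min}}=k(1-u).$$
In both cases $\lambda_u(s)\in[L(u),H(u)]$. Hence
$$d_u(s)=\frac{H(u)-\lambda_u(s)}{H(u)-L(u)}$$
is a probability. By (9),
$$\sum_s\mu_u(s)d_u(s)=b'(u). \tag{10}$$

Give the agents permanent tags $u_i$, drawn independently and uniformly from $(0,1)$. At each epoch, visit the entries of the sample in increasing order of tag. An entry with tag $u$ and state $s$ *declines* with probability $d_u(s)$, independently of the others. Pick the first entry that does not decline, or the last entry if all decline. Draw the action from $y_u(\cdot\mid s)$ for the chosen entry.

### E.2 Analysis

Condition on the tags. Let
$$B_i(t)=\frac1n\sum_{j:\,u_j<u_i}d_{u_j}(s_j(t)),\qquad F_i=\frac1n\,\#\{j:u_j>u_i\}.$$
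Write $d=d_{u_i}(s_i)$. Through samples that contain it exactly once, agent $i$ is chosen at rate
$$k\big[(1-d)(B_i+F_i)^{k-1}+d\,B_i^{k-1}\big].$$
Samples that contain it more than once occur at rate at most $k^2/n$.

If $B_i=b(u_i)$ and $F_i=1-u_i$, the displayed rate equals $(1-d)H+dL=\lambda_{u_i}(s_i)$. So the true rate differs from this ideal rate by at most
$$\xi_i(t)=k^2\big(|B_i(t)-b(u_i)|+|F_i-1+u_i|+1/n\big).$$
Put $\bar\xi_i=\limsup_{t\to\infty}\mathbb E\,\xi_i(t)$.

Let $\Lambda_i$ be the generator of agent $i$ under the ideal rates. By balance, its stationary law $p_i$ is $\mu_{u_i}/\alpha_z$, restricted to the agent's type $\mathcal S_z$. Each action is applied at a rate between $\min\{\omega_{\min},1/k\}/|\mathcal A|$ and $k$. Assumption 2.2 therefore gives a Doeblin bound that is uniform in the tag:
$$\|e^{t\Lambda_i}\psi-p_i(\psi)\|_\infty\le C_ke^{-t/C_k}\|\psi\|_\infty.$$

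**Lemma E.1.** *For any set $\mathcal I$ of agents and any functions $|\psi_i|\le1$,*
$$\limsup_{t\to\infty}\mathbb E\Big|\frac1n\sum_{i\in\mathcal I}\big(\psi_i(s_i(t))-p_i(\psi_i)\big)\Big|\le C_k\Big(\frac1{\sqrt n}+\frac1n\sum_{i\in\mathcal I}\bar\xi_i\Big).$$

*Proof.* Apply Dynkin's formula on $[0,t]$ to
$$w\mapsto\frac1n\sum_{i\in\mathcal I}\big(e^{(t-w)\Lambda_i}\psi_i-p_i(\psi_i)\big)(s_i(w)).$$
The initial value tends to zero as $t\to\infty$. The time derivative cancels the ideal generators, so the drift has size at most $C_ke^{-(t-w)/C_k}\frac1n\sum_{i\in\mathcal I}\xi_i(w)$. Only one agent moves at a time, so the martingale part has variance at most $C_k/n$. Take absolute expectations and let $t\to\infty$. ∎

Apply the lemma with $\mathcal I=\{j:u_j<u_i\}$ and $\psi_j=d_{u_j}$. This gives
$$\bar\xi_i\le C_k\Big(\frac1{\sqrt n}+\beta_i+\frac1n\sum_{j:\,u_j<u_i}\bar\xi_j\Big),$$
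where
$$\beta_i=\Big|\frac1n\sum_{j:\,u_j<u_i}p_j(d_{u_j})-b(u_i)\Big|+|F_i-1+u_i|$$
depends only on the tags. The discrete Gronwall inequality, taken in order of tag, yields
$$\frac1n\sum_i\bar\xi_i\le C_k\Big(\frac1{\sqrt n}+\frac1n\sum_i\beta_i\Big). \tag{11}$$

Given $u_i$, both empirical averages in $\beta_i$ have independent summands in $[0,1]$. By (10), their means are $b(u_i)+O(1/n)$ and $1-u_i+O(1/n)$. So the expectation of $\beta_i$ over the tags is $O(n^{-1/2})$.

The ideal reward rate of agent $i$, multiplied by $n$, is
$$\psi_i(s)=r_l(s)+\sum_a\frac{y_{u_i}(s,a)}{\mu_{u_i}(s)}\,r_d(s,a)\le k+1.$$
The corresponding true rate differs from it by at most $\xi_i(t)$. Apply Lemma E.1 to $\psi_i/(k+1)$, use (11), and average over the tags:
$$\mathbb E_{\mathrm{tags}}J\ \ge\ \int_0^1R(\mu_u,y_u)\,du-\frac{C_k}{\sqrt n}\ \ge\ \rho_\infty-2\int_0^1\theta_u\,du-\frac{C_k}{\sqrt n}.$$
Some assignment of tags does at least as well as this average. Fixing that assignment proves Theorem 3.4. ∎
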